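# The Price of Coordination for Finding Local Minima in Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much shared randomness a network needs in order to agree on a local minimum in a number of rounds independent of its size. For first-order stationary points, $O(\log(1/\epsilon))$ bits suffice. For $(\epsilon,\epsilon_H)$-second-order stationary points with $\epsilon_H\gtrsim\sqrt\epsilon$ in high dimension $d$, we prove that $\Theta(\epsilon_H^{-3}\log d)$ bits are necessary and sufficient. With fewer bits, every algorithm must propagate information across the network, even if all nodes have the same data distribution and may use unlimited samples, private coins, computation and message size. The cause is a general instability theorem. For every stochastic algorithm there is an objective on which it lands near any given local minimum with probability at most $d^{-\Omega(\epsilon_H^{-3})}$. A gossip algorithm without broadcast or termination detection attains the matching seed length.

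## 1 Introduction

A decentralized algorithm has to find a good model and leave its worker nodes holding the same model. These requirements conflict at a saddle point, where several descent directions are available and distant nodes must choose the same one. Existing methods handle the conflict in two ways.

(1) PDGT (Tziotis et al. [2020]) draws all perturbations from a common random seed and aggregates over the network to decide when to change phase.

(2) PEDESTAL (Xian and Huang [2023]) removes the seed and these protocols, because global operations are slow on large networks. Each node perturbs independently. Its parameters, however, depend on the number of nodes $n$. In particular, the length of its escaping phase contains a factor $\log n$.

First-order guarantees need not deteriorate with $n$ when the spectral gap is fixed. This leads to the following questions.

*Can a network find a common local minimum without global coordination? If it cannot, how much coordination is required?*

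We show that it cannot, and we determine the amount up to a constant factor. The problem is

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x,\xi).\tag{1}$$

A point is an $(\epsilon,\epsilon_H)$-second-order stationary point if $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\epsilon_HI$. We call it a *local minimum* for short. Let $\Delta$ be the initial gap and $\rho$ the Lipschitz constant of the Hessian, and put

$$\mathcal T=\Delta\rho^2/\epsilon_H^3,\qquad \delta=\epsilon_H/\rho .$$

In the classic setting $\epsilon_H=\sqrt{\rho\epsilon}$ we have $\mathcal T\asymp\epsilon^{-3/2}$. A set of nodes *agrees* if all their outputs lie within distance $\delta$ of one local minimum.

Our contributions are as follows.

- We prove that every stochastic algorithm for local minima spreads its output over $d^{\Omega(\mathcal T)}$ separated solutions on some objective. The noise can be arbitrarily small and the sample size arbitrarily large.
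- We deduce that agreement requires either $\Omega(\mathcal T\log d)$ shared bits or communication on the scale of the whole network. A similar obstruction applies to the averaged iterates used in most convergence analyses.
- We give a gossip algorithm that uses $O(\mathcal T\log d)$ shared bits and whose number of rounds is independent of $n$.

Thus second-order optimality needs exponentially more shared bits than first-order optimality.

## 2 Related Work

Table 1 summarizes the comparison.

| Result | Target | Coordination |
|---|---|---|
| Random stopping time | first order | $O(\log(1/\epsilon))$ shared bits |
| PDGT | second order | shared perturbations and aggregation |
| PEDESTAL | second order | no seed, rounds grow with $n$ |
| Theorem 2 | second order | $\Omega(\mathcal T\log d)$ shared bits, or rounds grow with $n$ |
| Theorem 3 | second order | $O(\mathcal T\log d)$ shared bits, rounds independent of $n$ |

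Table 1: Coordination on bounded-degree networks with a fixed spectral gap, in high dimension.

### 2.1 Decentralized Algorithms for Second-Order Optimality

Besides PDGT and PEDESTAL, Vlaski and Sayed [2019] and Swenson et al. [2020] analyze escape driven by gradient noise. The closest impossibility result we know is due to Attiya and Schiller [2022]. It concerns asynchronous SGD under network partitions and starts from the premise that two runs of sequential SGD can end far apart. We prove that such divergence is unavoidable for every algorithm, and we quantify it. Symmetry breaking is a classical subject in distributed computing (Angluin [1980]), and shared randomness is known to help for certain graph labeling problems (Balliu et al. [2025]).

### 2.2 Centralized Lower Bounds

Oracle lower bounds (Carmon et al. [2020], Arjevani et al. [2020], Zhou [2026]) restrict algorithms that make few queries. Our bounds allow any number of queries. We borrow from these works the use of a chain of gated blocks. Du et al. [2017] show that gradient descent can take exponential time to pass a sequence of saddle points.

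### 2.3 Replicability

Agreement without communication is a form of replicability (Impagliazzo et al. [2022]). Ahn et al. [2022] study a related notion in convex optimization. Chase et al. [2023] and Dixon et al. [2023] obtain lower bounds for learning and estimation by combining the continuity of sampling algorithms with topological theorems. Our Lemma 1 follows their idea, which has an antecedent in Smale [1987]. Hopkins and Moran [2025] relate such bounds to seed length. Our new ingredient is a smooth landscape on which the obstruction multiplies over $\Theta(\mathcal T)$ successive saddle points in only polynomial dimension.

## 3 Method

### 3.1 Algorithm

In Algorithm 1, Mix denotes $K$ gossip steps with the weight matrix $W$, and Proj is the projection onto the unit ball. The function $g_i$ is a stochastic gradient on a fresh batch of $b_1$ samples. The two evaluations in line 6 use the same batch.

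**Algorithm 1** Seeded Gossip Descent

**Shared seed** (independent parts): $e^*$ uniform in $\{1,\dots,N_e\}$. For each epoch, $u$ uniform in $\{0,\dots,N_d-1\}$, a vector $v$ of $d$ four-wise independent uniform signs, and a uniform sign $\zeta$.

1. On node $i$, set $x=0$.
2. **for** $e=1,\dots,N_e$ **do**
3. &emsp;Repeat $u$ times: $x\leftarrow\mathrm{Mix}(x-g_i(x)/L)$.
4. &emsp;If $e=e^*$, **return** $x$.
5. &emsp;Set $w=\alpha v/\sqrt d$.
6. &emsp;Repeat $N_c$ times: $w\leftarrow\mathrm{Proj}\Big(\mathrm{Mix}\big((1-\frac{\epsilon_H}{4L})w-\frac{g_i(x+\kappa w)-g_i(x)}{2L\kappa}\big)\Big)$.
7. &emsp;Set $x\leftarrow x+\zeta\delta w/2$.
8. **end for**

### 3.2 Discussion

#### 3.2.1 Decisions Come from the Seed

The algorithm combines random stopping (Ghadimi and Lan [2013]) with gradient-based negative curvature search (Xu et al. [2018], Allen-Zhu and Li [2018]). Every discrete decision is read from the seed, and all other operations are Lipschitz. A small mean-square consensus error is therefore harmless, and gossip achieves one in time independent of $n$.

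#### 3.2.2 Why a Long Seed Is Necessary

We build an objective that destabilizes the points an algorithm is likely to return. Changing the objective changes those points, and a fixed point theorem resolves the circularity.

One saddle with $b$ escape directions can divide the probability of each outcome by a constant multiple of $b$. Repeating this is difficult because the exits form a continuum and errors accumulate. We encode the history as a tensor $p$ and extend it to $p\otimes p\otimes z$, where $z$ is the new exit. The factor $z$ divides the probability, and the repeated factor $p$ squares the error. These tensors form low-dimensional manifolds, so they can be stored in short sketches and decoded smoothly.

## 4 Convergence Analysis

### 4.1 Assumptions

We use the assumptions of Xian and Huang [2023].

**Assumption 1.** $f(0)-\inf f\le\Delta$.

**Assumption 2.** Stochastic gradients are unbiased and have variance at most $\sigma^2$, where $\sigma>0$.

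**Assumption 3.** Every $\nabla F_i(\cdot,\xi)$ is $L$-Lipschitz.

**Assumption 4.** Every $\nabla^2F_i(\cdot,\xi)$ is $\rho$-Lipschitz.

**Assumption 5.** $W$ is doubly stochastic and $\lambda=\|W-\mathbf 1\mathbf 1^\top/n\|<1$.

In the lower bounds, an algorithm is any measurable randomized procedure that almost surely stops after finitely many samples. It may inspect each sampled function in full, and it knows the network and all parameters. The nodes share $s$ uniform random bits and have unlimited private randomness. The letters $c,C$ denote positive absolute constants.

### 4.2 Main Theorems

**Theorem 1 (Instability).** *Suppose $\sqrt{\rho\epsilon}\le\epsilon_H\le cL$, $\mathcal T\ge C$ and $d\ge\mathcal T^4$. For every algorithm there is an instance satisfying Assumptions 1 to 4, with all $\mathcal D_i$ equal, on which its output $\hat x$ satisfies*

$$\Pr(\|\hat x-x^*\|\le3\delta)\le q:=d^{-c\mathcal T}\quad\text{for every local minimum }x^*.$$

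Call nodes $i,j$ *$R$-related* if some node can reach both in at most $R$ hops. Let $\theta_R$ be the maximum over $i$ of the fraction of nodes that are $R$-related to $i$.

**Theorem 2 (Coordination is necessary).** *Under the conditions of Theorem 1, for every decentralized algorithm each of the following holds on some instance with all $\mathcal D_i$ equal.*

*(a) After $R$ rounds, the probability that some $n/10$ nodes agree is at most $100(\theta_R+2^sq)$.*

*(b) Suppose the nodes compute iterates $x^{(i)}_1,\dots,x^{(i)}_M$ within $R$ rounds, with $\frac1n\sum_i\mathbb E\|x_t^{(i)}\|^2\le\Gamma^2$ on all such instances and $2^{s+1}Mq<1$. The probability that any average $\bar x_t$ is a local minimum is at most $2M\theta_R\Gamma^2/\delta^2$.*

*(c) If a cut separating two given nodes carries at most $s'$ bits, they agree with probability at most $2^{s+s'}q$, whatever the number of rounds.*

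We have $\theta_R\le(4R+1)/n$ on a ring, $\theta_R\le(4R+1)^2/n$ on a two-dimensional torus, and $\theta_R\le e^{O(R)}/n$ for bounded degree. With a short seed, agreement with probability $1/2$ therefore takes $\Omega(n)$, $\Omega(\sqrt n)$ and $\Omega(\log n)$ rounds respectively. Part (b) covers methods such as PEDESTAL that return an averaged iterate.

For the upper bound, let $G^2\ge\frac1n\sum_i\|\nabla f_i(0)\|^2$, let $\delta_0>0$ be a consensus tolerance, and put

$$\iota=\log(2+d+\Delta+L+\rho+\rho^{-1}+\sigma+G+\epsilon^{-1}+\epsilon_H^{-1}+\delta_0^{-1}).$$

**Theorem 3 (A matching seed).** *Suppose Assumptions 1 to 5 hold, $\epsilon_H\le L$ and $\mathcal T\ge1$. With suitable parameters, Algorithm 1 uses batches of size $\lceil e^{O(\iota)}/n\rceil$,*

$$O\Big(\mathcal T\log\big(2d+\tfrac{L\Delta}{\epsilon^2}\big)\Big)\text{ shared bits}\quad\text{and}\quad O\Big(\frac{\iota}{1-\lambda}\Big(\frac{L\Delta}{\epsilon^2}+\frac{L\mathcal T\iota}{\epsilon_H}\Big)\Big)\text{ rounds}.$$

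*With probability at least $0.9$, the averaged output $\bar x$ is an $(\epsilon/2,3\epsilon_H/4)$-second-order stationary point and $\frac1n\sum_i\|x^{(i)}-\bar x\|^2\le\delta_0^2$. If only the gradient condition is required, $O(\log(2+L\Delta/\epsilon^2))$ shared bits suffice.*

Taking $\delta_0=\delta/10$ makes 99% of the nodes agree. Theorems 2(a) and 3 give the following.

**Corollary 1.** *Assume the conditions of Theorem 1 and $d\ge L\Delta/\epsilon^2$. On any infinite family of bounded-degree networks with a fixed spectral gap, the shortest seed that permits agreement in a number of rounds independent of $n$ has length*

$$\Theta\big(\Delta\rho^2\epsilon_H^{-3}\log d\big).$$

Without an initial seed, one node can flood one at an additive cost of the diameter. Appendix E treats lower dimensions and smaller $\epsilon_H$.

## 5 Conclusion

A network cannot agree on a local minimum through local interaction alone. It must share $\Theta(\mathcal T\log d)$ random bits in advance or spend the time to communicate globally. These are worst-case statements, and the hard objective depends on the algorithm. The seed length is tight up to constants in the regime of Corollary 1. For $d\ge\mathcal T$, Appendix E gives it up to a logarithmic factor over a wider range of tolerances. We have not optimized the sample complexity of Algorithm 1.

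## A Proof of Theorem 1

### A.1 Notation

Fix integers $T\ge1$ and $b\ge2$. Let $\eta$ be a sufficiently small absolute constant and $r=\eta^{3/2}$. Constants $C$ in Appendices A and B do not depend on $\eta$, while $C_\eta$ may.

Let $\mathcal H_0=\mathbb R$ and $\mathcal M_0=\{1\}$. For $1\le k\le T$ define

$$\mathcal H_k=\mathcal H_{k-1}\otimes\mathcal H_{k-1}\otimes\mathbb R^b,\qquad U_pz=p\otimes p\otimes z,$$

$$\mathcal M_k=\{U_pz:\ p\in\mathcal M_{k-1},\ \|z\|=1\}.$$

Each $U_p$ is an isometry. Up to the order of factors, the points of $\mathcal M_k$ are the unit tensors $\bigotimes_{j\le k}z_j^{\otimes n_j}$ with $n_j=2^{k-j}$.

We write $\|f\|_{C^2}$ for the supremum of $|f|+\|\nabla f\|+\|\nabla^2f\|$. For a compact ball $X$, $\mathcal P(X)$ is the set of probability measures on $X$ with the weak topology.

### A.2 Outline

The first lemma lets the objective depend on the law of the algorithm's own output.

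**Lemma 1 (Fixed Point).** *Let $(f_\mu)_{\mu\in\mathcal P(X)}$ have gap at most $\Delta$, $L$-Lipschitz gradients and $\rho$-Lipschitz Hessians. Suppose $\|f_\mu-f_{\mu'}\|_{C^2}\to0$ as $\mu'\to\mu$. Let $\pi:\mathbb R^d\to X$ be continuous. For every algorithm there are $\mu$ and an instance satisfying Assumptions 1 to 4, with all $\mathcal D_i$ equal, such that:*

*(a) $\pi(\hat x)$ has law $\mu$;*

*(b) every local minimum of the instance is a $(2\epsilon,2\epsilon_H)$-second-order stationary point of $f_\mu$.*

Next we store the tensors in low dimension, in the spirit of Baraniuk and Wakin [2009].

**Lemma 2 (Sketch).** *For $m=\lceil C\eta^{-4}bT^2\rceil$ there are linear maps $S_k:\mathcal H_k\to\mathbb R^m$ with*

$$\big|\|S_ka\|^2-\|a\|^2\big|\le\eta^2\|a\|^2\tag{2}$$

*whenever $a$ is a limit of linear combinations of at most five points of $\mathcal M_k$.*

**Lemma 3 (Decoder).** *There is an absolute $r_0>0$ such that, if $\operatorname{dist}(y,S_k\mathcal M_k)<r_0$, then $\|y-S_kp\|$ has a unique minimizer $p=D_k(y)$ in $\mathcal M_k$. On this set:*

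*(a) the first three derivatives of $D_k$, $S_kD_k$ and, for $k<T$, $y\mapsto S_{k+1}U_{D_k(y)}$ have norm at most $C$;*

*(b) for each $y$ there is a subspace $\mathcal N$ of dimension at least two such that $y-S_kD_k(y)\in\mathcal N$, $\operatorname{dist}(y,\mathcal N)\le C\eta^2$, and $D_k$ is constant on $y+\mathcal N$ near $y$.*

Let $X$ be the ball of radius 2 in $\mathbb R^m$. Take a continuous $\chi:X\to[0,1]$ that equals 1 within distance $2r$ of $S_T\mathcal M_T$ and vanishes beyond distance $3r<r_0$. For $\mu\in\mathcal P(X)$ put

$$\Sigma_T=\int\chi(y)D_T(y)D_T(y)^\top\,d\mu(y).$$

Let $\Sigma_{k-1}$ be the partial trace of $\Sigma_k$ over the last two of the three factors of $\mathcal H_k$. This linear operation sends $(U_pz)(U_pz)^\top$ to $pp^\top$. With $t_k=\eta(\eta b/4)^k$ define, for $p\in\mathcal H_k$,

$$h_k(p)=\min_w\big\{\|p-w\|^2+t_k\langle w,\Sigma_kw\rangle\big\}=\langle p,H_kp\rangle,\qquad H_k=I-(I+t_k\Sigma_k)^{-1}.\tag{3}$$

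Then $0\preceq H_k\preceq I$ and $h_0(1)\le\eta$. A small value of $h_k(p)$ says that the history $p$ is rare under $\mu$.

**Lemma 4 (Rare Extensions).** *If $p\in\mathcal M_{k-1}$ and $h_{k-1}(p)\le\eta$, then $U_p^\top H_kU_p$ has at least two eigenvalues that are at most $4\eta^2$.*

We now define the objective. For $p\in\mathcal M_{k-1}$ and $y\in\mathbb R^m$ let

$$A_k(p)=I-S_kU_p\,(I-U_p^\top H_kU_p)\,(S_kU_p)^\top,$$

$$E_k(p,y)=1+\tfrac14(\|y\|^2-1)^2+\tfrac12\langle y,A_k(p)y\rangle.$$

By (2), $-\eta^2I\preceq A_k\preceq I$. Hence $0\le E_k\le22$ for $\|y\|\le3$. Fix three smooth maps whose derivatives have dimension-free bounds:

- $\varsigma$ is a radial map with nondecreasing radial profile, with $\varsigma(y)=y$ for $\|y\|\le2$ and $\|\varsigma\|\le3$.
- $V$ is a radial nondecreasing function that vanishes for $\|y\|\le3/2$ and has radial slope 1 for $\|y\|\ge2$.
- $\omega:\mathbb R\to[0,1]$ equals 1 on $(-\infty,\eta/2]$ and 0 on $[\eta,\infty)$.

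For $x=(x_1,\dots,x_T)\in(\mathbb R^m)^T$ let $u_k=\operatorname{dist}(x_k,S_k\mathcal M_k)^2/r^2$, and let $p_k=D_k(x_k)$ where it is defined. Set $u_0=0$, $p_0=1$, $E_{T+1}=0$, and

$$F_\mu(x)=\sum_{k=1}^TV(x_k)+\sum_{k=0}^T(1-u_k)_+^3B_k,\qquad B_k=E_{k+1}(p_k,\varsigma(x_{k+1}))-23\,\omega(h_k(p_k)).\tag{4}$$

Terms with $u_k\ge1$ are zero.

**Lemma 5 (Regularity).** *The gradient and Hessian of $F_\mu$ are $C_\eta$-Lipschitz, and $F_\mu(0)-\inf F_\mu\le70T$. Also $\|F_\mu-F_{\mu'}\|_{C^2}\to0$ as $\mu'\to\mu$.*

**Lemma 6 (Landscape).** *If $\|\nabla F_\mu(x)\|\le\eta^2$ and $\nabla^2F_\mu(x)\succeq-\eta^2I$, then $u_k<1/2$ and $h_k(p_k)\le\eta$ for all $k$.*

These lemmas imply Theorem 1. Take $C_\eta\ge1$ from Lemma 5 and set

$$\tau=2C_\eta\delta/\eta^2,\qquad f_\mu(x)=\frac{\rho\tau^3}{C_\eta}F_\mu(x/\tau),\qquad T=\lfloor c'\mathcal T\rfloor,\qquad b=\lceil16d^{1/4}/\eta\rceil.$$

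For a small enough absolute $c'$, the gap is at most $\Delta$ and $Tm\le d$. The function ignores any remaining coordinates. Its Hessian is $\rho$-Lipschitz and has norm at most $\rho\tau\le L$.

Apply Lemma 1 with $\pi(x)$ equal to the projection of $x_T/\tau$ onto $X$. Let $x^*$ be a local minimum of the resulting instance. After scaling, the tolerances in Lemma 6 are $2\epsilon_H\tau\ge2\epsilon$ and $2\epsilon_H$. Thus $y^*=x^*_T/\tau$ is within $r$ of $S_T\mathcal M_T$, and $p=D_T(y^*)$ satisfies $h_T(p)\le\eta$. By (3) there is $w$ with

$$\|p-w\|\le\sqrt\eta,\qquad\langle w,\Sigma_Tw\rangle\le\eta/t_T.$$

If $\|y-y^*\|\le r$, then $y\in X$, $\chi(y)=1$, and $\|D_T(y)-p\|\le5r$ by (2). It follows that $\langle w,D_T(y)\rangle\ge1/2$. Since $r\tau\ge3\delta$,

$$\Pr(\|\hat x-x^*\|\le3\delta)\le\mu\{y:\|y-y^*\|\le r\}\le\frac{4\eta}{t_T}=4\Big(\frac4{\eta b}\Big)^T\le d^{-T/4}.\qquad\square$$

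## B Proof of Lemmas

### B.1 Proof of Lemma 1

Let $\varepsilon'=\min\{\epsilon,\epsilon_H,\sigma/2\}$. The space $\mathcal P(X)$ is compact and metrizable. Hence there are finitely many measures $\mu_a$ and a continuous partition of unity $(\phi_a)$ such that $\phi_a(\mu)>0$ implies $\|f_{\mu_a}-f_\mu\|_{C^2}\le\varepsilon'$.

Let $\mathcal I_\mu$ be the instance in which each sample equals $f_{\mu_a}$ with probability $\phi_a(\mu)$. It satisfies Assumptions 1 to 4. Its mean is within $\varepsilon'$ of $f_\mu$ in $C^2$, which gives (b).

Fix $\mu$ and $\varepsilon>0$. Choose $N$ so that on $\mathcal I_\mu$ the algorithm draws more than $N$ samples with probability at most $\varepsilon$. Couple its runs on $\mathcal I_\mu$ and $\mathcal I_{\mu'}$ using the same coins and optimally coupled samples. The outputs differ with probability at most $\varepsilon+N\sum_a|\phi_a(\mu)-\phi_a(\mu')|$.

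The map sending $\mu$ to the law of $\pi(\hat x)$ on $\mathcal I_\mu$ is therefore continuous. By the Schauder–Tychonoff theorem, it has a fixed point in the compact convex set $\mathcal P(X)$. This gives (a). □

### B.2 Proof of Lemma 2

Linear combinations of five points of $\mathcal M_k$ lie in the image of a polynomial map with at most $5bT$ variables and degree at most $2^T$. By Lemma 7(a), the halfspaces $\{g:\langle g,a\rangle>0\}$ defined by such $a$ have VC dimension at most $v=CbT^2$.

For unit $a,a'$, the Gaussian measure of the symmetric difference of their halfspaces is their angle divided by $\pi$. This is at least $\|a-a'\|/\pi$. By Lemma 7(b), the normalized combinations have covering numbers at most $(C/\varepsilon)^v$. Lemma 7(c) gives (2), which passes to limits. □

### B.3 Proof of Lemma 3

Write $S=S_k$ and fix $p=\bigotimes_jz_j^{\otimes n_j}$. For $v=(v_j)$ with $v_j\perp z_j$, define

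$$P(v)=\bigotimes_j\big(z_j+v_j/\sqrt{n_j}\big)^{\otimes n_j},\qquad\Phi(v)=P(v)/\|P(v)\|.$$

For real or complex $v$,

$$1+\|v\|^2\le\|P(v)\|^2=\prod_j(1+\|v_j\|^2/n_j)^{n_j}\le e^{\|v\|^2}.$$

Cauchy's estimates along lines, followed by polarization, bound the first four derivatives of $P$ by $C$ on $\|v\|\le1$. The same then holds for $\Phi$ on the real ball. Direct differentiation shows that $\Phi'(0)$ is an isometry with range orthogonal to $p$.

Every $p'\in\mathcal M_k$ with $\langle p',p\rangle>0$ can be written as $\langle p',p\rangle P(v)$ by rescaling its factors. Thus $p'=\Phi(v)$ with

$$\|v\|^2\le\langle p',p\rangle^{-2}-1.\tag{5}$$

A derivative of order at most four of a curve in $\mathcal M_k$ is a limit of finite differences involving at most five points. So (2) applies to it. Consequently $\Psi=S\Phi$ has its first four derivatives bounded by $C$, and $\Psi'(0)^\top\Psi'(0)\succeq(1-\eta^2)I$.

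Suppose $\|y-Sp\|<r_0$. By (2), any minimizer $p'$ of $\|y-Sp'\|$ is within $3r_0$ of $p$. By (5), it equals $\Phi(v)$ with $\|v\|\le4r_0$. For small absolute $r_0$, the function $v\mapsto\frac12\|y-\Psi(v)\|^2$ has Hessian at least $I/2$ on $\|v\|\le5r_0$. The minimizer is therefore the unique solution in this ball of

$$\Psi'(v)^\top(y-\Psi(v))=0.\tag{6}$$

Differentiating (6) three times bounds the first three derivatives of $v(y)$, since the only matrix inverted has inverse of norm at most 2. This proves (a) for $D_k$ and $SD_k$. For a fixed unit $z$, the map $y\mapsto U_{D_k(y)}z$ takes values in $\mathcal M_{k+1}$ and has bounded derivatives. Applying (2) to its directional derivatives proves the rest of (a).

For (b), center the chart at $p=D_k(y)$ and let $\mathcal N=\ker\Psi'(0)^\top$. Its dimension is at least $m-bT\ge2$. Equation (6) gives $y-Sp\in\mathcal N$, and its solution remains $v=0$ when $y$ moves along $\mathcal N$. For a unit vector $t$ in the range of $\Phi'(0)$, applying (2) to $p\pm t$ gives $|\langle Sp,St\rangle|\le\eta^2$. Hence $Sp$, and so $y$, is within $C\eta^2$ of $\mathcal N$. □

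### B.4 Proof of Lemma 4

Let $w$ attain the minimum defining $h_{k-1}(p)$, and put $e=p-w$. For unit $z$ define

$$w_z=(p\otimes p-e\otimes e)\otimes z=(w\otimes p+e\otimes w)\otimes z.$$

Then $\|U_pz-w_z\|^2=\|e\|^4\le\eta^2$. For any $U_{p'}z'\in\mathcal M_k$,

$$|\langle w_z,U_{p'}z'\rangle|\le2|\langle w,p'\rangle|\,|\langle z,z'\rangle|.$$

The matrix $\Sigma_k$ is a mixture of matrices $(U_{p'}z')(U_{p'}z')^\top$, and $\Sigma_{k-1}$ is the same mixture of $p'p'^\top$. Averaging (3) over an orthonormal basis of vectors $z$ gives

$$\frac1b\operatorname{tr}(U_p^\top H_kU_p)\le\eta^2+\frac{4t_k}b\langle w,\Sigma_{k-1}w\rangle=\eta^2+\eta\,t_{k-1}\langle w,\Sigma_{k-1}w\rangle\le2\eta^2.$$

The eigenvalues are nonnegative, so the second smallest is at most $2\eta^2b/(b-1)\le4\eta^2$. □

### B.5 Proof of Lemma 5

The function $(1-u)_+^3$ has a Lipschitz second derivative. By Lemma 3(a) and $\|H_k\|\le1$, each summand of (4) has a $C_\eta$-Lipschitz gradient and Hessian. The terms $V(x_k)$, the terms with even $k$, and the terms with odd $k$ form three families, each acting on disjoint blocks. So the bounds hold for the sum, independently of $T$.

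The gap bound follows from $F_\mu(0)\le22$ and $F_\mu\ge-23(T+1)$. Finally, each $H_k$ is continuous in $\mu$, and $\|F_\mu-F_{\mu'}\|_{C^2}\le C_\eta T\max_k\|H_k-H_k'\|$. □

### B.6 Proof of Lemma 6

We use induction on $k$. The case $k=0$ holds by definition. Assume the claim for $k-1$ and vary only $y=x_k$. Abbreviate $U=U_{p_{k-1}}$, $A=A_k(p_{k-1})$ and $E=E_k(p_{k-1},\cdot)$, and drop the index $k$ elsewhere. Up to a constant, the objective is

$$V(y)+\psi E(\varsigma(y))+(1-u)_+^3B,\qquad\psi=(1-u_{k-1})^3\in[1/8,1].$$

If $\|y\|\ge3/2$, the last term vanishes near $y$ and the radial derivative is at least $1/8$. Hence $\|y\|<3/2$, where the first two terms equal $\psi E$. There

$$\nabla E=(\|y\|^2-1)y+Ay,\qquad\nabla^2E=(\|y\|^2-1)I+2yy^\top+A,\tag{7}$$

and both have norm at most $C$.

**Step 1. If $u<1$, then $h(D(y))<\eta$. If also $u\ge1/2$, then $B\le-1$ and $1-u\le Cr^2$.**

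Let $p=D(y)$ and $\nu=y-Sp$. Along $y+\mathcal N$, the value $B$ is locally constant and $u=\|\nu\|^2/r^2$. With $\beta=6B(1-u)^2/r^2$, the restricted gradient and Hessian of $(1-u)^3B$ are

$$-\beta\nu\qquad\text{and}\qquad-\beta I+24B(1-u)\nu\nu^\top/r^4.$$

Consider two cases.

- (i) $B\ge0$. The Hessian condition in a direction of $\mathcal N$ orthogonal to $\nu$ gives $0\le\beta\le C$.
- (ii) $B<0$ and $u\ge1/2$. The curvature of this term along $\nu$ is $6B(1-u)(5u-1)/r^2$. The Hessian condition gives $|B|(1-u)\le Cr^2$, so $|\beta|\le C$.

In either case, the gradient condition bounds the component of $\nabla E$ in $\mathcal N$ by $Cr$. By Lemma 3(b), $|\langle\nabla E,y\rangle|\le Cr$. Since $|\|y\|^2-1|\le Cr$, equation (7) gives $\langle y,Ay\rangle\le Cr$.

Put $z=(SU)^\top y$. Then $\langle y,Ay\rangle=\|y\|^2-\|z\|^2+h(Uz)$, and (2) gives

$$\|y-SUz\|^2+h(Uz)\le\langle y,Ay\rangle+\eta^2\|z\|^2\le Cr.$$

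Using (2) again, $\|p-Uz\|^2\le Cr$. Therefore

$$h(p)\le2h(Uz)+2\|p-Uz\|^2\le Cr\le\eta/2,$$

and so $B\le22-23=-1$. This excludes case (i). Thus $B<0$ whenever $u<1$, which forces $\omega(h(p))>0$ and $h(p)<\eta$. In case (ii) we also obtain $1-u\le Cr^2$.

**Step 2. $u<1/2$.**

Suppose otherwise. If $u\ge1$, the term $(1-u)_+^3B$ has zero gradient and Hessian. If $1/2\le u<1$, the gradients of $u$ and $B$ in $y$ have norm at most $C/r$, and their Hessians have norm at most $C/r^2$. By Step 1, the gradient of $(1-u)^3B$ then has norm at most $Cr^3$. Its Hessian is $6B(1-u)\nabla u\nabla u^\top\preceq0$ plus terms of norm at most $C(1-u)^2/r^2\le Cr^2$. In both cases,

$$\|\nabla E(y)\|\le C\eta^2,\qquad\nabla^2E(y)\succeq-C\eta^2I.$$

By Lemma 4 and $\|(SU)^\top SU-I\|\le\eta^2$, there is a plane on which $\langle a,Aa\rangle\le C\eta^2\|a\|^2$. Testing (7) on a vector in this plane orthogonal to $y$ gives $\|y\|^2-1\ge-C\eta^2$.

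The inner product of $\nabla E$ with $y$, together with $A\succeq-\eta^2I$, now gives $\|y\|^2-1\le C\eta^2$. Hence $\|Ay\|\le C\eta^2$. The vector $y-Ay$ lies in the range of $SU$ and has norm $1+O(\eta^2)$. By (2), $\operatorname{dist}(y,S\mathcal M_k)\le C\eta^2$. Thus $u\le C\eta^4/r^2=C\eta<1/2$, a contradiction.

Steps 1 and 2 complete the induction. □

## C Proof of Theorem 2

Given the seed, the outputs of two nodes that are not $R$-related are independent.

**(a)** Apply Theorem 1 to the output of a uniformly random node. Conditional on any seed, this output lies within $3\delta$ of a given local minimum with probability at most $2^sq$.

Fix the seed and the output of node $i$. If this output is within $\delta$ of a local minimum $x^*$, any node agreeing with $i$ has output within $3\delta$ of $x^*$. If there is no such $x^*$, no node agrees with $i$. By independence, the expected fraction of ordered pairs that agree is at most $\theta_R+2^sq$. When $n/10$ nodes agree, this fraction is at least $1/100$. Markov's inequality finishes the proof.

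**(b)** Apply Theorem 1 to $\bar x_t$ with $t$ uniform. For a seed $z$, let $m_{t,z}=\mathbb E[\bar x_t\mid z]$ and $a_{t,z}=\Pr(\|\bar x_t-m_{t,z}\|>\delta\mid z)$. Only related pairs contribute to the conditional variance, so $\mathbb E_za_{t,z}\le\theta_R\Gamma^2/\delta^2$.

If $a_{t,z}\le1/2$, no local minimum lies within $\delta$ of $m_{t,z}$. Otherwise the ball of radius $2\delta$ around it would have probability at least $2^{-s}/(2M)>q$. In every case, therefore, $\Pr(\bar x_t\text{ is a local minimum}\mid z)\le2a_{t,z}$. Sum over $t$ and average over $z$.

**(c)** Apply Theorem 1 to the second node. Let $Z$ consist of the seed and the transcript across the cut. It takes at most $2^{s+s'}$ values. By the rectangle property of protocols, the two outputs are independent given $Z$. As in (a), their conditional agreement probability is at most $q/\Pr(Z=z)$. Averaging over $Z$ proves the claim. □

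## D Proof of Theorem 3

Write $\gamma=\epsilon_H$ and $\ell=\delta/2$. Let $N_e$ and $N_d$ be the smallest powers of two with

$$N_e\ge10^5\mathcal T,\qquad N_d\ge\max\{100,\ 2\cdot10^5L\Delta/(N_e\epsilon^2)\}.$$

Set

$$\alpha=\min\Big\{\frac1{10},\sqrt{\frac\Delta{8N_eL\ell^2}}\Big\},\quad N_c=\Big\lceil\frac{16L}\gamma\log\frac{8\sqrt d}\alpha\Big\rceil,\quad\tau=\min\Big\{\frac\alpha{4N_c\sqrt d},\sqrt{\frac\Delta{N_eN_dL}}\Big\}.$$

Take $\kappa=e^{-C\iota}$, $K=\lceil C\iota/(1-\lambda)\rceil$ and $b_1=\lceil1/(n\kappa^2)\rceil$. Four-wise independent signs can be generated from a random cubic polynomial over a binary field, using $O(\log(2d))$ bits. The stated resource bounds follow. For the analysis, run all $N_e$ epochs and select $e^*$ afterwards.

**Consensus.** For an array $a=(a^{(i)})$ write $|a|^2=\frac1n\sum_i\mathbb E\|a^{(i)}\|^2$ and $a^\perp=a-\bar a$. Mix preserves averages and contracts $|a^\perp|$ by a factor $\lambda^K\le\kappa$. Lines 3 and 6 give

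$$\bar x^+=\bar x-\nabla f(\bar x)/L+e,\qquad\bar w^+=\mathrm{Proj}(M\bar w)+e',\tag{8}$$

where $M=I-(H+\gamma I/2)/(2L)$ and $H=\nabla^2f(\bar x)$.

In line 3,

$$|e|\le|x^\perp|+\sigma\kappa/L,\qquad|(x^+)^\perp|\le\kappa\big(2|x|+(G+\sigma)/L\big).$$

In line 6, each sampled difference quotient has norm at most $L$. Thus

$$|w^\perp|\le2\kappa,\qquad|e'|\le C\big(\kappa+\rho(\kappa+|x^\perp|)/L\big).$$

Line 7 is exact for the averages and adds at most $2\ell\kappa$ to $|x^\perp|$.

It remains to bound $|x|$. Let $f^*=\inf f$. Since $\|\nabla f\|^2\le2L(f-f^*)$, the function $\sqrt{f-f^*}$ is $\sqrt{L/2}$-Lipschitz. An exact gradient step does not increase it. As long as all earlier $|e|$ and $|x^\perp|$ are at most 1, it follows that $|\nabla f(\bar x)|$ and $|x|$ are at most $e^{O(\iota)}$.

By induction, $|e|$, $|e'|$ and $|x^\perp|$ are always at most $e^{O(\iota)}\kappa$, with an implied constant independent of the choice of $\kappa$. For $C$ large, Markov's inequality shows that with probability $0.99$ all errors in (8) have norm at most $\tau$ and the consensus claim holds.

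We analyze the process in which the first error exceeding $\tau$, and all later errors, are replaced by zero. It coincides with the true averages on this event.

**Curvature search.** Call the span of the eigenvectors of $H$ with eigenvalue at least $-\gamma/2$ stable. On it $0\preceq M\preceq I$, and on its complement $M\succeq I$. The stable part of $\bar w$ has norm at most $\alpha+N_c\tau\le2\alpha$. Hence

$$\langle\bar w,H\bar w\rangle\le-\tfrac\gamma2\|\bar w\|^2+8L\alpha^2.$$

Taylor's theorem and $\|\bar w\|\le1$ give

$$\mathbb E_\zeta f(\bar x+\zeta\ell\bar w)\le f(\bar x)-\frac{\gamma\ell^2}6\|\bar w\|^2+4L\ell^2\alpha^2.\tag{9}$$

Suppose $H$ has a unit eigenvector $a$ with eigenvalue below $-3\gamma/4$. Four-wise independence gives $\mathbb E\langle v,a\rangle^2=1$ and $\mathbb E\langle v,a\rangle^4\le3$. By the Paley–Zygmund inequality, $|\langle v,a\rangle|\ge1/2$ with probability at least $3/16$.

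On this event the projection in (8) is active at some step. Otherwise the final component along $a$ would have magnitude at least $(1+\gamma/(8L))^{N_c}\alpha/(4\sqrt d)>1$. After the last active projection, the unstable part has norm at least $1-2\alpha-\tau$, and it loses at most $\tau$ per later step. So the final $\|\bar w\|$ is at least $1/2$. The negative term in (9) thus has expected magnitude at least $\gamma^3/(512\rho^2)$.

**Descent.** Each step of line 3 decreases $f$ by at least $\|\nabla f(\bar x)\|^2/(2L)-L\tau^2/2$. Let $y_e$ be the average at line 4 of epoch $e$. Let $Q_e$ be the expected sum of $\|\nabla f(\bar x)\|^2$ over the steps of line 3 in that epoch. Summing with (9),

$$\frac1{2L}\sum_eQ_e+\frac{\gamma^3}{512\rho^2}\sum_e\Pr\big(\lambda_{\min}(\nabla^2f(y_e))<-3\gamma/4\big)\le2\Delta.$$

So the Hessian condition fails at $y_{e^*}$ with probability at most $1024\mathcal T/N_e<0.02$.

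The descent path of an epoch can be generated independently of its stopping index $u$. For all but a fraction $1/50$ of the indices $t$ we have $\Pr(u>t)\ge1/100$. Therefore

$$\Pr(\|\nabla f(y_e)\|>\epsilon/2)\le\frac1{50}+\frac{400Q_e}{N_d\epsilon^2}.$$

The average of the right side over $e$ is at most $0.03$. The total failure probability is below $0.1$. For the gradient condition alone, take $N_e=1$, so that the seed consists only of $u$. □

## E Additional Theoretical Results

### E.1 Lower Dimension and Smaller Tolerance

A second construction loses the factor $\log d$. In return it works in lower dimension, allows $\epsilon_H\ll\sqrt{\rho\epsilon}$, and separates the outputs much further.

**Theorem 4.** *Let $k=\min\{d,\mathcal T\}\ge C$, $\epsilon_H\le cL$ and $\epsilon\le c\sqrt k\,\epsilon_H^2/\rho$. Then Theorems 1 and 2 hold with $q=e^{-ck}$, and with $\delta$ replaced by $c\sqrt k\,\delta$.*

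*Proof.* Let $\Lambda=c'k\le d/4$ and $N=\lfloor e^{\Lambda/450}\rfloor-1$. Let $X$ be the ball of radius $15\sqrt\Lambda$ in $\mathbb R^d$. For $\mu\in\mathcal P(X)$, let $\mathcal K$ be the convex hull of the origin and $N$ independent draws from $\mu$. For an independent $Z\sim\mathcal N(0,I)$, the Gaussian maximal inequality gives $\mathbb E\max_{v\in\mathcal K}\langle Z,v\rangle\le\Lambda$. Define

$$\varphi_{\mathcal K}(y)=\max_{v\in\mathcal K}\big\{\langle y,v\rangle-\tfrac12\|v\|^2\big\},\qquad g(x)=\tfrac12\|x\|^2-\mathbb E\varphi_{\mathcal K}(x+Z).$$

The function $\varphi_{\mathcal K}$ is convex and its gradient is the projection $\Pi_{\mathcal K}$. Thus $0\preceq\nabla^2g\preceq I$, and Gaussian convolution makes $\nabla^2g$ $C$-Lipschitz. The maximal inequality, Jensen's inequality and Gaussian integration by parts give

$$-\Lambda\le g(x)\le\tfrac12\mathbb E\operatorname{dist}(x,\mathcal K)^2,\qquad\operatorname{tr}\nabla^2g(x)=d-\mathbb E\langle Z,\Pi_{\mathcal K}(x+Z)\rangle\ge d-\Lambda.$$

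Choose a smooth $\phi$ with $0\le\phi'\le1$, equal to $t$ for $t\le1$ and constant for $t\ge2$. Put

$$F_\mu(x)=\tfrac18\|x\|^2-\Lambda\phi(g(x)/\Lambda).$$

Where $g\le2\Lambda$ we have $\|\nabla g\|^2\le2(g+\Lambda)\le6\Lambda$. So $F_\mu$ has $C_1$-Lipschitz gradient and Hessian for an absolute $C_1$, and gap at most $3\Lambda$.

The second term of $F_\mu$ is constant outside a fixed ball. Inside it, $g$ and its first two derivatives are integrals of jointly continuous functions against $\mu^{\otimes N}$. Hence $F_\mu$ is $C^2$-continuous in $\mu$.

Suppose $\|\nabla F_\mu(x)\|\le\sqrt\Lambda$. Then $\|x\|\le14\sqrt\Lambda$. If the ball of radius $\sqrt\Lambda$ around $x$ has $\mu$-mass at least $6/N$, then

$$g(x)\le\tfrac12(\Lambda+196e^{-6}\Lambda)<\Lambda.$$

In that case $\operatorname{tr}\nabla^2F_\mu(x)\le d/4-d+\Lambda\le-d/2$. So if also $\nabla^2F_\mu(x)\succeq-I/4$, the ball has mass below $6/N$.

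Set $\tau=8C_1\delta$ and $f_\mu(x)=\rho\tau^3F_\mu(x/\tau)/C_1$, with $c'$ small enough that the gap is at most $\Delta$. The two tolerances become $8\epsilon_H\tau\sqrt\Lambda\ge2\epsilon$ and $2\epsilon_H$. Lemma 1, with $\pi(x)$ the projection of $x/\tau$ onto $X$, gives the conclusion of Theorem 1. Appendix C then applies unchanged. □

### E.2 Continuous Deterministic Methods

Consider a noiseless deterministic method whose first $M$ iterates depend continuously on $f$ in $C^2$. It may use exact Hessians, memory and any fixed perturbation schedule. The law of a uniformly chosen iterate is weakly continuous in $\mu$, so the proof of Theorem 1 applies without sampling. Each iterate has mass at least $1/M$. Under the conditions of Theorem 1, such a method therefore needs $M\ge d^{c\mathcal T}$ iterations to guarantee a visit to a local minimum.

Running the noiseless Algorithm 1 on every seed takes $d^{O(\mathcal T)}$ iterations when $d\ge L\Delta/\epsilon^2$. So this exponent is also tight up to a constant.

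## F Auxiliary Lemmas

**Lemma 7.**

*(a) (Goldberg and Jerrum [1995].) If $a(\theta)$ is a vector-valued polynomial of degree at most $D$ in $N$ real variables, the sets $\{g:\langle g,a(\theta)\rangle>0\}$ have VC dimension at most $CN\log(2D)$.*

*(b) (Haussler [1995].) For every probability measure $P$ and $0<\varepsilon\le1$, a class of VC dimension at most $v\ge1$ has $\varepsilon$-packing number at most $(C/\varepsilon)^v$ in $L^1(P)$.*

*(c) (Dudley's inequality and the matrix deviation inequality; Vershynin [2018], Sections 8.1 and 9.1.) Suppose a set of unit vectors has $\varepsilon$-covering numbers at most $(C/\varepsilon)^v$ for $0<\varepsilon\le1$. If $0<t<1$ and $m\ge C'v/t^2$, some linear map into $\mathbb R^m$ preserves all their squared norms within $1\pm t$.*
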